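# Performance versus Stability in Markov Decision Processes: Fully Polynomial Schemes and Exactly Pareto Optimal Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the synthesis of controllers for finite Markov decision processes that must keep both the expected mean-payoff and a variance small. Brázdil, Chatterjee, Forejt and Kučera studied this problem for global, local and hybrid variance. They gave a pseudo-polynomial additive approximation for global variance, and asked whether local variance can be approximated in polynomial time.

For each of the three variances, we compute a strategy that satisfies a given bound on the expected mean-payoff with no error, and whose variance is at most $1+\varepsilon$ times the least possible. The running time is polynomial in $1/\varepsilon$ and in the binary length of the input. For global and hybrid variance, the strategy is also *exactly* Pareto optimal. For global variance this guarantee uses probabilities from a quadratic number field. For local variance, we lower the memory bound from three elements to two, which is tight. Finally, we show that bounds on all three variances can be met simultaneously, up to a factor $1+\varepsilon$, in fully polynomial time.

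## I. Introduction

A Markov decision process (MDP) describes a system in which a controller repeatedly selects an action and the next state is then drawn at random. When actions carry rewards, the long-run average reward of a run is its *mean-payoff*. The expectation of the mean-payoff measures the performance of the controller's strategy. We read rewards as costs, so smaller values are better.

Two strategies with equal performance can differ greatly in stability. Brázdil, Chatterjee, Forejt and Kučera [3] measure this in three ways. *Global variance* is the variance of the mean-payoff, and captures differences between runs. *Local variance* captures the fluctuation of rewards along a run around the mean-payoff of that run. *Hybrid variance* captures their fluctuation around the expected mean-payoff. Each measure leads to a trade-off between performance and stability.

The approximation results of [3] leave three needs unmet. First, their error is not relative to the optimal variance, so they say little when a very stable strategy exists. Second, the strategies they produce may be dominated by other strategies. Third, they handle one variance at a time.

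**The Results.** Our results hold for all finite MDPs with rational data written in binary. Optimality always refers to all strategies, including randomized ones with infinite memory. *Fully polynomial time* means deterministic time polynomial in the input length and in $1/\varepsilon$. Let $u$ be an achievable upper bound on the expected mean-payoff.

1. *(Global variance).* In fully polynomial time we compute an exactly Pareto optimal 2-memory strategy that respects $u$ and whose variance is within a factor $1+\varepsilon$ of the least variance compatible with $u$ (Theorem 1). Its probabilities lie in a field $\mathbb Q(\sqrt d)$. They can be made rational if Pareto optimality is not required.

2. *(Local variance).* We obtain the same approximation guarantee, without Pareto optimality, by a strategy that tosses one coin and then follows one of two memoryless deterministic strategies (Theorem 2). This answers the approximation question of [3] for relative error, and closes the gap between two and three memory elements left there. We also compute an exactly Pareto optimal strategy for some trade-off weight in any prescribed interval. The time for this is polynomial in the input length and in the ratio of the largest absolute reward to the length of the interval.

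3. *(Hybrid variance).* We obtain both the approximation guarantee and exact Pareto optimality, with a single rational coin toss (Theorem 3).

4. *(All variances together).* Given jointly achievable bounds on the expected mean-payoff and on the three variances, we compute in fully polynomial time a 4-memory strategy that respects the first bound and exceeds the others by a factor of at most $1+\varepsilon$ (Theorem 4).

A relative guarantee is exact when the optimum is zero. So the polynomial-time decidability of zero variance, shown in [3], is the special case $\varepsilon=1$. Table I compares the results.

| Variance | Approximation in [3] | This paper | Memory in [3] | Memory here |
|---|---|---|---|---|
| Global | additive, pseudo-polynomial | relative, fully polynomial, Pareto optimal | 2 | 2 |
| Local | in NP | relative, fully polynomial | 3 | 2 |
| Hybrid | polynomial, by the scheme of [19] | relative, fully polynomial, Pareto optimal | 2 | 2 |
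| All three | not treated | relative, fully polynomial | – | 4 |

*Table I. The scheme of [19] measures its error against the range of the objective, not against the optimum.*

The main difficulty is exact Pareto optimality. The problem is not convex, and we must exclude every dominating strategy, however small its advantage. We study the least achievable mean square deviation $F(t)$ from a fixed centre $t$. If $F$ is strictly larger everywhere to the left of $t$, then every minimizer at $t$ is Pareto optimal. We bound the curvature of $F$ from above by a multiple of $F$ itself, and this allows us to certify the condition from polynomially many values of $F$.

**Related Work.** Mean-variance problems for undiscounted MDPs were studied in [8], [18], [4]. The closest work is [3], from which we take the definitions, the flow description of end components, and the idea of moving the mean-payoffs of all end components towards a common value. Baykal-Gürsoy and Ross [1] studied a penalized criterion akin to local variance and obtained pure optimal policies for it. Our memory bound is a constrained counterpart of their result. Main and Randour [12] prove general theorems on mixing pure strategies, which do not bound the memory of the strategies being mixed.

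Replacing the mean by a free centre is a classical device. Katoh [10] gave a fully polynomial scheme for minimum-variance combinatorial problems along these lines. Xia and Ma [20] use it to solve the penalized problem in unichain MDPs exactly, with an exponential bound on the number of iterations. Low-rank nonconvex optimization is treated in [19], [11], [14]. The scheme of [14] needs monotonicity and growth conditions that variance does not satisfy.

Approximate Pareto sets are due to [15], and sets that are exact in one objective are studied in [9]. Their members need not be Pareto optimal. Our use of a slightly tilted objective is in the spirit of Ekeland's variational principle [6]. For cumulative rewards, zero variance is NP-hard [13], so no relative approximation exists there unless P = NP.

## II. Preliminaries

Throughout, $\varepsilon\in(0,1]$ is rational. We use the following standard facts about rational polyhedra [17]. Vertices have polynomial size. An optimal vertex, and a decomposition of a point of a polytope into affinely independent vertices, can be computed in polynomial time. Optimal vertices of a bounded projection of a polyhedron can be found by lexicographic optimization.

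**Markov decision processes.** We fix an MDP $G=(S,A,\mathit{Act},\delta)$, an initial state $s_0$ and rewards $r:A\to\mathbb Q$. Put $R=\max_a|r(a)|$. Each state $s$ has a nonempty set $\mathit{Act}(s)$ of actions. Each action $a$ belongs to one state $\mathit{Src}(a)$ and has a rational successor distribution $\delta(a)$.

An *end component* is a strongly connected set of states and actions, with at least one action, that contains the source and all successors of each of its actions. The maximal ones (MECs) are disjoint and computable in polynomial time. We write $R_C$ for the set of runs that eventually use only actions of the MEC $C$. Under every strategy, almost every run belongs to some $R_C$.

**Strategies.** A strategy may randomize and depend on the history. As in [3], an *$n$-memory* strategy has $n$ memory elements, and may choose its initial element, its updates and its actions at random. MD stands for memoryless deterministic. A *two-way mixture* selects one of two MD strategies at random at the start and follows it forever. It is a 2-memory strategy.

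**Global, local, and hybrid variance.** For a run $\omega$ with actions $a_1a_2\ldots$ and $t\in\mathbb R$, let
$$
\mathit{mp}(\omega)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n r(a_i),\qquad
q_t(\omega)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n (r(a_i)-t)^2 .
$$
The *mean* of a strategy $\sigma$ is $M(\sigma)=\mathbb E^\sigma[\mathit{mp}]$. Its three variances are
$$
V_g(\sigma)=\mathbb E^\sigma[(\mathit{mp}-M(\sigma))^2],\quad
V_l(\sigma)=\mathbb E^\sigma[q_{\mathit{mp}(\omega)}(\omega)],\quad
V_h(\sigma)=\mathbb E^\sigma[q_{M(\sigma)}].
$$

**The studied problems.** Let $*\in\{g,l,h\}$. A strategy $\sigma$ is *Pareto optimal* for $V_*$ if $(M(\zeta),V_*(\zeta))\le(M(\sigma),V_*(\sigma))$ implies equality, for every strategy $\zeta$. A rational $u$ is *achievable* if $M(\zeta)\le u$ for some $\zeta$. This is decidable in polynomial time [16]. For such $u$ we wish to approximate
$$\mathrm{opt}_*(u)=\inf\{V_*(\zeta): M(\zeta)\le u\}.$$

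**Frequency functions.** For a MEC $C$, let $\mathcal F_C$ be the polytope of distributions $f$ on its actions that satisfy the *balance equations*
$$\sum_a f(a)\delta(a)(s)=\sum_{a\in \mathit{Act}(s)}f(a)\qquad(s\in S),$$
where $f$ is zero outside $C$. Put $\mathit{mp}[f]=\sum_a f(a)r(a)$, $q_t[f]=\sum_a f(a)(r(a)-t)^2$ and $\mathit{lv}[f]=q_{\mathit{mp}[f]}[f]$. The function $\mathit{lv}$ is concave, and
$$q_t[f]=\mathit{lv}[f]+(\mathit{mp}[f]-t)^2. \tag{1}$$
Let $[\alpha_C,\beta_C]$ be the range of $\mathit{mp}$ on $\mathcal F_C$.

Consider nonnegative variables $w_a,w_s$, with $w_s=0$ for states outside all MECs, such that
$$\mathbf 1[s=s_0]+\sum_{a\in A}w_a\delta(a)(s)=\sum_{a\in \mathit{Act}(s)}w_a+w_s\qquad(s\in S). \tag{2}$$
Let $Y_G$ be the polytope of the resulting distributions $(\sum_{s\in C}w_s)_C$ on MECs. We rely on three known facts.

**(F1)** ([7], [2], [3, Sec. III]) For every strategy, $(\mathbb P[R_C])_C\in Y_G$. Conversely, let $w$ solve (2). The rule that, at each state $s$, stops or plays $a\in\mathit{Act}(s)$ with probabilities proportional to $w_s$ and $w_a$ stops in each state $s$ with total probability $w_s$.

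**(F2)** (strong law of large numbers, see [3, Claim 1]) Under every strategy, on almost every run of $R_C$, all limit points of the empirical action frequencies belong to $\mathcal F_C$.

**(F3)** ([16, Ch. 8–9]) Call $f\in\mathcal F_C$ *ergodic* if some memoryless strategy in $C$ makes the action frequencies converge to $f$ almost surely from every state of $C$. Every $f$ of full support is ergodic. Every vertex is ergodic, by an MD strategy. In both cases the strategy plays proportionally to $f$ where possible, and elsewhere steers towards the support of $f$.

**Plans.** A *plan* $P$ is a finite list of pairs $(p_i,f_i)$, with $p_i>0$ and $f_i\in\mathcal F_{C_i}$, such that $(\sum_{i:C_i=C}p_i)_C\in Y_G$. Put
$$
M(P)=\sum_i p_i\,\mathit{mp}[f_i],\quad V_g(P)=\sum_i p_i(\mathit{mp}[f_i]-M(P))^2,\quad V_l(P)=\sum_i p_i\,\mathit{lv}[f_i],
$$
and $V_h(P)=V_g(P)+V_l(P)$. A strategy *realizes* $P$ if its action frequencies converge almost surely and their limit is distributed as $P$ prescribes. By (1), the strategy then has the same four values as $P$.

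**Lemma 1.**
1. *For every strategy $\zeta$ there is a plan $P$ with $M(P)=M(\zeta)$ and $V_*(P)\le V_*(\zeta)$ for all $*\in\{g,l,h\}$.*
2. *A plan with ergodic entries, at most $n$ in each MEC, is realized by an $(n+1)$-memory strategy.*

*Proof.* Let $\varphi_C(x)=\min\{\mathit{lv}[f]: f\in\mathcal F_C,\ \mathit{mp}[f]=x\}$. This is a piecewise linear function minus $x^2$, and it is continuous on $[\alpha_C,\beta_C]$.

On a run of $R_C$, take a subsequence of prefixes along which the average reward tends to $\mathit{mp}(\omega)$ and the frequencies converge. By (F2) and (1), almost surely $\mathit{mp}(\omega)\in[\alpha_C,\beta_C]$ and
$$q_t(\omega)\ge\varphi_C(\mathit{mp}(\omega))+(\mathit{mp}(\omega)-t)^2\quad\text{for all }t.$$

If $\mathbb P[R_C]>0$, the conditional expectation of $(\mathit{mp},\mathit{mp}^2,\varphi_C(\mathit{mp}))$ given $R_C$ lies in the convex hull of the compact curve $(x,x^2,\varphi_C(x))$. Write it as a finite convex combination of points of the curve. For each point choose an $f$ attaining $\varphi_C(x)$, and multiply its weight by $\mathbb P[R_C]$. By (F1), these entries form a plan. It has the same mean and global variance as $\zeta$. Taking $t=\mathit{mp}(\omega)$ and $t=M(\zeta)$ above gives the other two inequalities.

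For Item 2, follow the rule of (F1) in the first memory element. On stopping in $C$, draw one of the entries of $C$ according to their weights, store its number, and play its memoryless strategy. The current state determines $C$, so all MECs can share the same $n$ elements. ∎

**Lemma 2.** *The following can be computed in polynomial time.*
1. *Given $x\in[\alpha_C,\beta_C]$ in a field $\mathbb Q(\sqrt d)$, an ergodic $f$ over that field with $\mathit{mp}[f]=x$.*
2. *Given rational $f\in\mathcal F_C$ and $\eta>0$, a rational ergodic $f'$ with $\mathit{mp}[f']=\mathit{mp}[f]$ and $\mathit{lv}[f']\le(1+\eta)\mathit{lv}[f]$.*

*Proof.* Item 1 is essentially [3, Lemma 2]. If $x$ is an endpoint, take a vertex. Otherwise, mix the stationary frequencies of the uniform strategy in $C$ with a vertex of mean $\alpha_C$ or $\beta_C$. The mixture of mean $x$ has full support.

For Item 2, suppose first that $\mathit{lv}[f]=0$ or that $\mathit{mp}[f]$ is an endpoint. Then all vertices in a decomposition of $f$ have mean $\mathit{mp}[f]$, and one of them has $\mathit{lv}$ at most $\mathit{lv}[f]$. Otherwise, Item 1 gives $g$ of full support with $\mathit{mp}[g]=\mathit{mp}[f]$. The function $\mathit{lv}$ is affine on the segment from $f$ to $g$. Take $f'=(1-\theta)f+\theta g$ with $\theta\in(0,1]$ and $\theta\,\mathit{lv}[g]\le\eta\,\mathit{lv}[f]$. ∎

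## III. Global variance

We first note that nearly minimal variance does not make a strategy nearly Pareto optimal.

**Example 1.** In the MDP of [3, Fig. 1], the mean-payoff equals $4$ with probability $\frac12$, and the controller divides the remaining probability between the values $0$ and $5$. A strategy of mean $m\in[2,\frac92]$ has global variance $4+(m-2)(3-m)$. For $u$ slightly below $3$, a strategy of mean $u$ has almost the least possible variance. Yet the point $(2,4)$ is better in both coordinates, and much better in the first.

**Theorem 1.** *Given an achievable $u$ and $\varepsilon$, one can compute in fully polynomial time a 2-memory strategy $\sigma$ that is Pareto optimal for $V_g$ and satisfies*
$$M(\sigma)\le u,\qquad V_g(\sigma)\le(1+\varepsilon)\,\mathrm{opt}_g(u).$$
*Its probabilities lie in $\mathbb Q(\sqrt d)$ for a computed positive integer $d$. If Pareto optimality is not required, they can be chosen rational.*

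We prove an abstract statement that is used again in Sections V and VI. An *interval system* consists of finitely many rational intervals $I_k=[\alpha_k,\beta_k]$, $k\in K$, and a nonempty polytope $Y$ of distributions on $K$. The polytope is given by rational linear constraints, possibly with auxiliary variables.

A *solution* is a pair $\xi=(y,x)\in Y\times\prod_k I_k$. Put
$$m(\xi)=\sum_k y_kx_k,\qquad Q_t(\xi)=\sum_k y_k(x_k-t)^2,\qquad \mathrm{var}(\xi)=Q_{m(\xi)}(\xi).$$
Then
$$Q_t(\xi)=\mathrm{var}(\xi)+(m(\xi)-t)^2. \tag{3}$$
The range $[m_{\min},m_{\max}]$ of $m$ is computable by linear programming. For $u\ge m_{\min}$, a solution is *feasible* if $m(\xi)\le u$, and $\mathrm{opt}(u)$ is the least variance of a feasible solution. Pareto optimality of a solution refers to $(m,\mathrm{var})$ and to all solutions.

**Proposition 1.** *Given an interval system, a rational $u\ge m_{\min}$ and $\varepsilon$, one can compute in fully polynomial time a feasible solution $(y,x)$ of variance at most $(1+\varepsilon)\mathrm{opt}(u)$, with either of the following properties, as desired.*
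1. *It is Pareto optimal, its coordinates lie in one field $\mathbb Q(\sqrt d)$, and $y$ is given as a convex combination of two rational points of $Y$. If all $I_k$ are singletons, it is rational.*
2. *It is rational.*

We may assume $u\le m_{\max}$. Let $E$ be the set of endpoints of the intervals, and let $Z=E\cup\{u\}$. Define
$$F(t)=\min\{Q_t(\xi):\xi\text{ feasible}\}.$$
By (3), the minimum of $F$ equals $\mathrm{opt}(u)$, and it is attained in $[\min E,u]$.

The first step is to evaluate $F$ exactly. Call a solution *$z$-optimal* if it minimizes $Q_z$ among all solutions, feasible or not.

**Lemma 3.** *In polynomial time one can compute a number $z^*$ in a field $\mathbb Q(\sqrt d)$ and a $z^*$-optimal solution $\xi^*=(y,x)$ over that field with $m(\xi^*)=u$. The vector $y$ is a convex combination of two vertices of $Y$. Moreover, $E\cup\{z^*\}\subseteq[-B,B]$ for a polynomial-time computable integer $B$ that does not depend on $u$.*

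*Proof.* Let $c_k(z)$ be the point of $I_k$ nearest to $z$. For $y\in Y$ put
$$h_y(z)=\sum_k y_k(c_k(z)-z)^2,\qquad \mu_y(z)=\sum_k y_kc_k(z).$$
Say that $y$ is *best at $z$* if it minimizes $h_y(z)$ over $Y$. Then $(y,c(z))$ is $z$-optimal and has mean $\mu_y(z)$. For rational $z$, a best vertex is found by linear programming.

Both functions are continuous. On each component of $\mathbb R\setminus E$, called a *cell*, they are polynomials of degree at most two and one, respectively, and
$$h_y'(z)=2(z-\mu_y(z)). \tag{4}$$

Call a number *critical* if it lies in $E$, or if it lies in a cell and is a root of one of the nonzero polynomials $h_y-h_{\bar y}$ and $\mu_y-u$ of that cell, where $y,\bar y$ range over vertices. On the two unbounded cells $\mu_y$ is constant. Hence all critical numbers lie in $(-B+1,B-1)$ for an integer $B$ of polynomial length that is independent of $u$.

Every critical number is a root of a nonzero integer polynomial of degree at most two and of polynomial size. By the standard root separation bound, we can therefore choose a polynomially bounded $p\ge1$ such that distinct critical numbers differ by more than $2^{1-p}$. Taking $2^p$ larger than all coefficients also ensures that no odd multiple of $2^{-p}$ is critical. On an interval without critical numbers, the set of best vertices and the signs of all $\mu_y-u$ are constant.

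Consider the odd multiples of $2^{-p}$ in $[-B,B]$. A vertex that is best at the first of them stays best as $z\to-\infty$. There $h_y(z)=z^2-2z\sum_k y_k\alpha_k+\sum_k y_k\alpha_k^2$, so this vertex has $\mu_y=m_{\min}\le u$. Likewise, a vertex that is best at the last point has $\mu_y=m_{\max}\ge u$.

Perform a binary search over these points. If it finds a best vertex with $\mu_y(z)=u$, we are done. Otherwise it finds consecutive points $z^-<z^+$ and best vertices $y^-,y^+$ with
$$\mu_{y^-}(z^-)<u<\mu_{y^+}(z^+).$$
Define $z^*\in[z^-,z^+]$ as follows.

- If the interval meets $E$, take that point.
- Otherwise the interval lies in one cell. If $h_{y^-}-h_{y^+}$ is a nonzero polynomial there, take its root in the interval. A root exists because the polynomial is nonpositive at $z^-$ and nonnegative at $z^+$.
- Otherwise $\mu_{y^-}=\mu_{y^+}$ on the cell, by (4). Take the root of $\mu_{y^-}-u$.

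In each case $z^*$ is critical, so it is the only critical number in the interval. By continuity, both $y^-$ and $y^+$ are best at $z^*$, and $\mu_{y^-}(z^*)\le u\le\mu_{y^+}(z^*)$. Take the convex combination $y$ of these vertices with $\mu_y(z^*)=u$, and put $x=c(z^*)$. ∎

By (3), every solution satisfies
$$Q_t(\xi)-Q_t(\xi^*)=Q_{z^*}(\xi)-Q_{z^*}(\xi^*)+2(t-z^*)(u-m(\xi))\ \ge\ 2(t-z^*)(u-m(\xi)).$$
If $t\ge z^*$, this shows that $\xi^*$ attains $F(t)$. If $t<z^*$, it shows that every $t$-optimal solution is feasible and so attains $F(t)$. Thus, for rational $t$, we can compute $F(t)$ and a solution attaining it in polynomial time, all within one field $\mathbb Q(\sqrt d)$. If all intervals are singletons, we instead compute $F(t)$ directly by a rational linear program.

**Lemma 4.** *In polynomial time one can compute either a rational feasible Pareto optimal solution of variance zero, or a rational $\gamma>0$ with $\mathrm{opt}(u)\ge\gamma^2$.*

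*Proof.* In a solution of variance zero, all $x_k$ with $y_k>0$ are equal. Their common value can be lowered to $\max\{\alpha_k:y_k>0\}$. So the least mean of such a solution, if there is one, lies in $E$. For each $e\in E$ with $e\le u$, test whether $Y$ has a point supported on $\{k:e\in I_k\}$. The least successful $e$ gives the first outcome.

Suppose that all tests fail. Let $\Delta>0$ bound from below the distances between distinct elements of $Z$. Let $\nu\in(0,1]$, of polynomial size, bound from below the positive coordinates of the vertices of $Y$. Put $\gamma=\Delta\nu/(2|K|)$.

Assume that a feasible $(y,x)$, of mean $m$, has variance below $\gamma^2$. By Carathéodory's theorem, some vertex $\bar y$ satisfies $y\ge\bar y/|K|$. For $k$ in its support $K'$ we get $(x_k-m)^2<\gamma^2|K|/\nu\le\Delta^2/4$. Hence
$$e:=\max_{k\in K'}\alpha_k<m+\tfrac\Delta2,\qquad e':=\min\Big\{u,\min_{k\in K'}\beta_k\Big\}>m-\tfrac\Delta2 .$$
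Both numbers lie in $Z$, so $e\le e'$. Then $\bar y$ passes the test for $e$, a contradiction. ∎

From now on assume $\mathrm{opt}(u)\ge\gamma^2$, and put $\rho(t)=\max\{\gamma,\frac12\mathrm{dist}(t,Z)\}$. The next lemma is the relative bound on curvature.

**Lemma 5.** *For every $t\le u$ there is a polynomial $H$ of degree at most two such that $H(t)=F(t)$, $F(\tau)\le H(\tau)$ whenever $|\tau-t|\le\rho(t)$, and the coefficient of $\tau^2$ in $H$ is at most $F(t)/\rho(t)^2$.*

*Proof.* Let $\xi=(y,x)$ attain $F(t)$, and write $\rho=\rho(t)$. If $F(t)\ge\rho^2$, take $H(\tau)=Q_\tau(\xi)$.

Otherwise $\gamma^2\le F(t)<\rho^2$. Then $\mathrm{dist}(t,Z)=2\rho$, so $t+2\rho\le u$. By (3), $m(\xi)<t+\rho$. Let $K'=\{k:|x_k-t|<\rho\}$. For $k\in K'$, the interval $I_k$ contains $x_k$ and has no endpoint in $(t-2\rho,t+2\rho)$, so it contains this whole interval.

For $|\tau-t|\le\rho$, add $\tau-t$ to every $x_k$ with $k\in K'$. The result is a solution. Its mean is below $t+2\rho$, so it is feasible. Therefore
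$$F(\tau)\le H(\tau):=\sum_{k\in K'}y_k(x_k-t)^2+\sum_{k\notin K'}y_k(x_k-\tau)^2 .$$
Clearly $H(t)=F(t)$. The coefficient of $\tau^2$ is $\sum_{k\notin K'}y_k$, which is at most $F(t)/\rho^2$ by Markov's inequality. ∎

*Proof of Proposition 1.* The case $\mathrm{opt}(u)=0$ is settled by Lemma 4. In the remaining case $\min E<u$, because a solution of mean $\min E$ has variance zero.

*The grid.* Cut $[\min E,u]$ at all points $e$ and $e\pm\gamma(3/2)^i$, where $e\in Z$ and $i\ge0$. This gives a polynomial number $n$ of pieces. A piece with $t$ in its interior has length at most $\rho(t)$. Indeed, let $e\in Z$ be nearest to $t$. The cuts made from $e$ enclose $t$ either in an interval of length $\gamma$, or in one of length $\frac12\gamma(3/2)^i\le\frac12|t-e|$.

Put $N=\lceil 4n/\varepsilon\rceil$ and $\kappa=1/N^2$. Divide each piece into $N$ equal parts, obtaining points $t_0<\dots<t_{nN}$. Let $t=\theta t_i+(1-\theta)t_{i+1}$ with $0<\theta<1$. Then $t_{i+1}-t_i\le\rho(t)/N$. If $H$ is the polynomial of Lemma 5 and $c$ is its quadratic coefficient, then
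$$\theta H(t_i)+(1-\theta)H(t_{i+1})=H(t)+c\,\theta(1-\theta)(t_{i+1}-t_i)^2 .$$
Consequently,
$$\theta F(t_i)+(1-\theta)F(t_{i+1})\le\big(1+\kappa\,\theta(1-\theta)\big)F(t). \tag{5}$$
This also holds trivially for $\theta\in\{0,1\}$.

*The algorithm.* Evaluate $F$ on the grid. Choose an index $j$ minimizing $(1+\kappa)^jF(t_j)$, and output a feasible solution $\xi$ attaining $F(t_j)$.

*Approximation.* Applying (5) to a minimizer of $F$ gives a grid point where $F\le(1+\kappa)\mathrm{opt}(u)$. Hence
$$\mathrm{var}(\xi)\le F(t_j)\le(1+\kappa)^{nN+1}\mathrm{opt}(u)\le \exp(2n/N)\,\mathrm{opt}(u)\le(1+\varepsilon)\,\mathrm{opt}(u).$$

*Pareto optimality.* We claim that
$$F(t)>F(t_j)\quad\text{for every real }t<t_j. \tag{6}$$
For $i<j$, the choice of $j$ gives $F(t_i)\ge(1+\kappa)F(t_j)$ and $F(t_{i+1})\ge F(t_j)$. A point $t\in[t_i,t_{i+1})$ has $\theta>0$. Since $F(t_j)>0$, inequality (5) yields
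$$F(t)\ge\frac{1+\kappa\theta}{1+\kappa\theta(1-\theta)}\,F(t_j)>F(t_j).$$
For $t<t_0$ we have $F(t)>F(t_0)\ge F(t_j)$, by (3) and because all means are at least $t_0$. This proves (6).

Now let $\xi'$ be a solution with $m(\xi')\le m(\xi)$ and $\mathrm{var}(\xi')\le\mathrm{var}(\xi)$. It is feasible. For $t'=t_j-(m(\xi)-m(\xi'))\le t_j$ we have
$$F(t')\le Q_{t'}(\xi')=\mathrm{var}(\xi')+(m(\xi)-t_j)^2\le Q_{t_j}(\xi)=F(t_j).$$
By (6), $t'=t_j$. So the means agree and both inequalities are equalities, which shows that the variances agree too. This proves Item 1.

*Rational solutions.* Write $\xi=(y,x)$. Choose rationals $x'_k\in I_k$ with $x_k-\varepsilon\gamma\le x'_k\le x_k$. Minimize $Q_{t_j}(y',x')$ over $y'\in Y$ subject to $m(y',x')\le u$. This is a rational linear program, and $y$ is feasible for it. By the triangle inequality, its value is at most
$$\big(\sqrt{F(t_j)}+\varepsilon\gamma\big)^2\le(1+6\varepsilon)\,\mathrm{opt}(u).$$
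Starting with $\varepsilon/6$ gives Item 2. ∎

*Proof of Theorem 1.* Take the interval system indexed by the MECs, with $I_C=[\alpha_C,\beta_C]$ and $Y=Y_G$.

Given a strategy, take the plan of Lemma 1. Within each MEC, replace the means of the entries by their weighted average. This gives a solution with the same mean and no larger variance.

Conversely, let $(y,x)$ be computed by Proposition 1. Solutions of (2) for the rational points composing $y$ combine into one for $y$. Lemmas 2(1) and 1(2) then give a 2-memory strategy whose mean and global variance are those of $(y,x)$. By the previous paragraph, it inherits both the approximation guarantee and Pareto optimality. ∎

**Corollary 1.** *Given $\varepsilon$ and a rational $\eta>0$ in binary, one can compute in fully polynomial time a set of $O(\varepsilon^{-1}\log(2+R^2/\eta))$ Pareto optimal 2-memory strategies, each over a field $\mathbb Q(\sqrt d)$, such that every strategy $\zeta$ is matched by a member $\sigma$ with*
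$$M(\sigma)\le M(\zeta),\qquad V_g(\sigma)\le(1+\varepsilon)V_g(\zeta)+\eta .$$

*Proof.* We argue in the interval system. For rationals $m_{\min}\le u\le u'\le m_{\max}$ we have
$$\mathrm{opt}(u)\le\mathrm{opt}(u')+4B(u'-u). \tag{7}$$
Indeed, let a solution of mean $m$ attain $\mathrm{opt}(u')$. The case $m\le u$ is trivial. If $m>u$, Lemma 3 and (3) give $\mathrm{var}(\xi^*)\le\mathrm{opt}(u')+(m-u)(m+u-2z^*)$.

Let $W(u)$ be the variance of the output of Proposition 1(1) for the bound $u$. Fix a level $v>0$.

- If $W(m_{\min})\le(1+\varepsilon)v$, keep the output for $m_{\min}$.
- Otherwise, if $W(m_{\max})>(1+\varepsilon)v$, no solution has variance at most $v$, and we keep nothing.
- Otherwise, bisection finds $u<u'$ with $W(u)>(1+\varepsilon)v\ge W(u')$ and $u'-u\le\varepsilon v/(4B)$. Keep the output for $u$.

In the last case $\mathrm{opt}(u)>v$, and (7) gives $W(u)\le(1+\varepsilon)(1+2\varepsilon)v$. So in all cases a kept solution has variance at most $(1+\varepsilon)(1+2\varepsilon)v$, and its mean is at most that of any solution of variance at most $v$.

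No solution has variance above $R^2$. Use the levels $\eta(1+\varepsilon)^i$, $i\ge0$, up to the first one above $R^2$, and rescale $\varepsilon$ and $\eta$ by a constant. ∎

## IV. Local variance

By [3, Example 2], memoryless strategies cannot even approximate the trade-off for local variance. The memory bound below is therefore tight.

**Theorem 2.**
1. *For every strategy $\zeta$ there is a two-way mixture $\sigma$ with $M(\sigma)\le M(\zeta)$ and $V_l(\sigma)\le V_l(\zeta)$.*
2. *Given an achievable $u$ and $\varepsilon$, one can compute in fully polynomial time a rational two-way mixture $\sigma$ with $M(\sigma)\le u$ and $V_l(\sigma)\le(1+\varepsilon)\,\mathrm{opt}_l(u)$.*
3. *Given rationals $0\le\lambda_1<\lambda_2$, one can compute a rational $\lambda\in(\lambda_1,\lambda_2)$ and an MD strategy that exactly minimizes $V_l+2\lambda M$, and is thus Pareto optimal for $V_l$. The time is polynomial in the input length and in $R/(\lambda_2-\lambda_1)$.*

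We first reduce plans to two-way mixtures, using the MEC quotient of [5].

**Proposition 2.** *Let $c$ be $\mathit{lv}$ or some $q_t$, and call $\sum_i p_i\,c[f_i]$ the cost of a plan. For every plan $P$, some two-way mixture realizes a plan of no larger mean and no larger cost. For rational data, a rational such mixture is computable in polynomial time.*

*Proof.* Decompose each entry of $P$ into vertices of its polytope $\mathcal F_C$. The mean is preserved, and the cost does not increase because $c$ is concave. Let $U$ be the set of vertices used, enlarged so that each MEC has at least one.

A *node* is a MEC or a state outside all MECs. Let $A_0$ be the set of actions in no MEC. Let $\Pi$ consist of the nonnegative vectors $((w_a)_{a\in A_0},(p_f)_{f\in U})$ such that, for every node $X$,
$$\mathbf 1[s_0\in X]+\sum_{a\in A_0}w_a\delta(a)(X)=\sum_{a\in A_0,\ \mathit{Src}(a)\in X}w_a+\sum_{f\in U\text{ on }X}p_f .$$
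Summing (2) over each node shows that our plan gives a point of $\Pi$.

These are the flow equations of the MDP obtained by collapsing the MECs and adding a stopping action for each $f\in U$. That MDP has no end component, since one would extend to an end component of $G$ containing an action of $A_0$. So all its MD strategies stop in finite expected time. Also, $\Pi$ is bounded, because a nonzero recession direction would be a circulation whose support contains an end component.

Consider a vertex of $\Pi$, and call a node *active* if its right-hand side is positive. The columns of the positive variables are linearly independent, and they vanish outside the rows of active nodes. Each active node has at least one positive variable on its right-hand side, and hence exactly one. Define an MD strategy of $G$ on the active nodes as follows.

- If that variable is $w_a$, move inside the node to $\mathit{Src}(a)$ with probability one, and play $a$ there.
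- If it is $p_f$, play the MD strategy of $f$ from (F3).

Inactive nodes are never reached. The expected numbers of uses of the chosen options satisfy the equations of $\Pi$. By linear independence, they equal the coordinates of the vertex. So the strategy realizes the plan with weights $p_f$.

Finally, minimize $\sum_f p_f\,c[f]$ over $\Pi$ subject to $\sum_f p_f\,\mathit{mp}[f]\le M(P)$. Only one constraint has been added to $\Pi$, so an optimal vertex lies on a face of $\Pi$ of dimension at most one. It is a convex combination of two vertices of $\Pi$, and this gives the mixture. ∎

Item 1 of Theorem 2 follows from Lemma 1(1) and Proposition 2 with $c=\mathit{lv}$. For Item 2 we show that a small set of centres serves all frequency functions at once.

**Lemma 6.** *One can compute in fully polynomial time a set $T\subseteq[-R,R]$ of $O(|A|/\sqrt\varepsilon)$ rationals such that, for every MEC $C$ and every $f\in\mathcal F_C$,*
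$$\mathit{lv}[f]\le\min_{t\in T}q_t[f]\le(1+\varepsilon)\,\mathit{lv}[f].$$

*Proof.* Let $n=\lceil2/\sqrt\varepsilon\rceil$. Put all rewards into $T$. For consecutive reward values $b<b'$, with $\Delta=b'-b$, add the points $b+\Delta i^2/(2n^2)$ and $b'-\Delta i^2/(2n^2)$ for $0\le i\le n$.

The left inequality is immediate from (1). For the right one, let $m=\mathit{mp}[f]$. If $m$ is a reward, take $t=m$. Otherwise $m$ lies between consecutive rewards $b<b'$. Averaging the inequality $(r(a)-b)(r(a)-b')\ge0$ under $f$ gives
$$\mathit{lv}[f]\ge(m-b)(b'-m).$$
By symmetry we may assume $m=b+\Delta\theta^2/(2n^2)$ with $\theta\in[0,n]$. Then $\mathit{lv}[f]\ge\Delta^2\theta^2/(4n^2)$. The point $t\in T$ with $i=\lfloor\theta\rfloor$ satisfies $0\le m-t\le\Delta\theta/n^2$. So $(m-t)^2\le(4/n^2)\mathit{lv}[f]\le\varepsilon\,\mathit{lv}[f]$, and (1) finishes the proof. ∎

Let $Y_A$ be the polytope of nonnegative vectors $y$, indexed by the actions in MECs, that satisfy the balance equations and $(\sum_{a\in C}y_a)_C\in Y_G$. Its points are exactly the vectors $\sum_i p_if_i$ arising from plans.

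*Proof of Theorem 2, Item 2.* For each $t\in T$ introduce a nonnegative vector $y^t$, indexed by the actions in MECs, that satisfies the balance equations. Solve the linear program
$$
\min\ \sum_{t\in T}\sum_a y^t_a(r(a)-t)^2\quad\text{subject to}\quad \sum_{t\in T}y^t\in Y_A,\qquad\sum_{t\in T}\sum_a y^t_a\,r(a)\le u. \tag{8}
$$
Given a plan $P$ of mean at most $u$, add each $p_if_i$ to the vector $y^t$ whose centre is best for $f_i$. By Lemma 6, this gives a feasible point of value at most $(1+\varepsilon)V_l(P)$. By Lemma 1(1), the optimum of (8) is therefore at most $(1+\varepsilon)\mathrm{opt}_l(u)$.

Conversely, take an optimal point and normalize each nonzero restriction of a vector $y^t$ to a MEC. This gives a plan of mean at most $u$. By (1), its local variance is at most the optimum of (8). Apply Proposition 2 with $c=\mathit{lv}$. ∎

*Proof of Theorem 2, Item 3.* Put $F_C(t)=\min_{f\in\mathcal F_C}q_t[f]$. This is computable by linear programming, and $F_C(t)-t^2$ is concave. By (1),
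$$q_t[f]+2\lambda t=\mathit{lv}[f]+2\lambda\,\mathit{mp}[f]-\lambda^2+(t-\mathit{mp}[f]+\lambda)^2.$$
So the minimizers of $F_C(t)+2\lambda t$ are the numbers $\mathit{mp}[f]-\lambda$, where $f$ minimizes $\mathit{lv}+2\lambda\,\mathit{mp}$ on $\mathcal F_C$.

We maintain an open interval $\Lambda$ and closed intervals $J_C$ that contain all these minimizers for all $\lambda\in\Lambda$. Initially, $\Lambda=(\lambda_1,\lambda_2)$ and $J_C=[\alpha_C-\lambda_2,\beta_C-\lambda_1]$. Let $D$, of polynomial length, bound the denominators of $\mathit{mp}[f]$ at the vertices of all $\mathcal F_C$. Choose the least $L\ge1$ with $2^{-L}\sum_C|J_C|<D^{-2}$. We perform $L$ rounds.

In a round, let $\lambda_0$ be the midpoint of $\Lambda$ and let $h=|\Lambda|/(2L)$. Let $t_C$ minimize $\Psi_C(t)=F_C(t)+2\lambda_0t$ over the endpoints of $J_C$ and the multiples of $h$ in $J_C$. If $t$ lies between consecutive such points $b<b'$, concavity of $\Psi_C(t)-t^2$ gives
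$$\Psi_C(t)\ge\Psi_C(t_C)-(t-b)(b'-t)\ge\Psi_C(t_C)-h\,|t-t_C| .$$
Hence, for $\lambda\in\Lambda$ and every $C$:

- if $\lambda>\lambda_0+h/2$, all minimizers lie in $J_C\cap(-\infty,t_C]$;
- if $\lambda<\lambda_0-h/2$, all minimizers lie in $J_C\cap[t_C,\infty)$.

One of these alternatives at least halves $\sum_C|J_C|$. Restrict $\Lambda$ and all $J_C$ accordingly.

Each round multiplies $|\Lambda|$ by $\frac12(1-\frac1{2L})$. Over all rounds, the ratio $\sum_C|J_C|/|\Lambda|$ thus grows by a factor of at most $(1-\frac1{2L})^{-L}\le2$. So each round needs $O\big(L|S|(1+R/(\lambda_2-\lambda_1))\big)$ evaluations, at points of polynomial size.

Let $\lambda$ be the midpoint of the final $\Lambda$. The concave function $\mathit{lv}+2\lambda\,\mathit{mp}$ has a minimizing vertex in $\mathcal F_C$. Its mean lies in $J_C+\lambda$, an interval shorter than $D^{-2}$. It is therefore the only fraction of denominator at most $D$ in that interval, and continued fractions find it [17, Sec. 6.1]. Once the mean is fixed, a minimizer $f_C$ is found by linear programming.

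Now minimize $\sum_C y_C(\mathit{lv}[f_C]+2\lambda\,\mathit{mp}[f_C])$ over $Y_G$. By Lemma 1(1), no strategy has a smaller value of $V_l+2\lambda M$ than the resulting plan. Proposition 2 gives a mixture attaining this value. Both $M$ and $V_l$ are affine under mixing, so one of its two MD strategies attains it as well. ∎

**Corollary 2.** *Corollary 1 holds for $V_l$ with rational two-way mixtures, without the assertion of Pareto optimality.*

*Proof.* For each level $v$ used in Corollary 1, minimize the mean in (8), replacing the bound $u$ by the constraint that the former objective is at most $(1+\varepsilon)v$. Convert each optimum into a mixture as in the proof of Item 2. ∎

## V. Hybrid variance

Two memory elements are necessary here as well [3, Example 4]. For hybrid variance, the guarantees of the last two sections can be combined.

**Theorem 3.** *Given an achievable $u$ and $\varepsilon$, one can compute in fully polynomial time a rational two-way mixture $\sigma$ that is Pareto optimal for $V_h$ and satisfies $M(\sigma)\le u$ and $V_h(\sigma)\le(1+\varepsilon)\,\mathrm{opt}_h(u)$.*

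*Proof.* Take the interval system indexed by the actions in MECs, with $I_a=\{r(a)\}$ and $Y=Y_A$. A plan $P$ gives the solution $y=\sum_ip_if_i$, for which $Q_t=\sum_ip_i\,q_t[f_i]$. Its mean is $M(P)$, and by (1) its variance is $V_h(P)$. By Lemma 1(1), every strategy is therefore matched by a solution that is at least as good in both coordinates.

Let $\xi$, of mean $m$, be the rational Pareto optimal solution given by Proposition 1(1). Normalizing its restrictions to the MECs gives a plan. Apply Proposition 2 with $c=q_m$. The resulting mixture has $M(\sigma)\le m$, and by (3),
$$V_h(\sigma)+(M(\sigma)-m)^2\le\mathrm{var}(\xi).$$
So $\sigma$ is at least as good as $\xi$ in both coordinates, which gives the two bounds. A strategy strictly dominating $\sigma$ would yield a solution strictly dominating $\xi$, and there is none. ∎

The proof of Corollary 1 applies to every interval system within $[-R,R]$. This gives the following.

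**Corollary 3.** *Corollary 1 holds for $V_h$, with rational Pareto optimal two-way mixtures.*

## VI. All three variances together

A specification may tolerate much more fluctuation within runs than between them, or the reverse. It then needs separate bounds, possibly of very different magnitudes.

**Theorem 4.** *Given rationals $u$ and $v_g,v_l,v_h\ge0$, and given $\varepsilon$, one can in fully polynomial time either correctly report that no strategy satisfies*
$$(M,V_g,V_l,V_h)\le(u,v_g,v_l,v_h),$$
*or compute a rational 4-memory strategy $\sigma$ with $M(\sigma)\le u$ and $V_*(\sigma)\le(1+\varepsilon)v_*$ for all $*\in\{g,l,h\}$.*

*Proof.* Put $\eta=\varepsilon/29$. By Lemma 1(1), a negative report is correct whenever no plan meets the bounds. We first ignore $v_h$.

*The interval system.* Take $T$ from Lemma 6 with accuracy $\eta$. If $v_l>0$, let the *levels* be the numbers $\eta v_l(1+\eta)^i$, $i\ge0$, up to the first one that is at least $4R^2$. If $v_l=0$, let $0$ be the only level. For a MEC $C$, a centre $t\in T$ and a level $\ell$, put $k=(C,t,\ell)$, $\ell_k=\ell$, and
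$$I_k=\{\mathit{mp}[f]: f\in\mathcal F_C,\ q_t[f]\le\ell\}.$$
This interval is computed by two linear programs. Let $K$ index the nonempty intervals. Let $Y$ consist of the distributions on $K$ whose marginal on the MECs lies in $Y_G$ and which satisfy
$$\sum_k y_k\ell_k\le(1+4\eta)v_l. \tag{9}$$
The size of this system is polynomial in the input length and in $1/\varepsilon$.

*From plans to solutions.* Suppose that a plan meets the bounds $u,v_g,v_l$. Assign to each entry $f_i$ its best centre $t$ and the least level $\ell\ge q_t[f_i]$. This level exists also when $v_l=0$, since then $\mathit{lv}[f_i]=0$. By Lemma 6,
$$\ell\le(1+\eta)^2\mathit{lv}[f_i]+\eta v_l,$$
so the weights satisfy (9). Merge entries with the same index, replacing their means by the weighted average. This gives a feasible solution of variance at most $v_g$.

We may therefore report failure if $Y$ is empty, if $u<m_{\min}$, or if Proposition 1(2), run with accuracy $\eta$, returns a variance above $(1+\eta)v_g$.

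*From solutions to strategies.* Otherwise let $(y,x)$, of mean $m$, be the returned solution. Keep $x$ and the marginal on the MECs fixed. Replace $y$ by a vertex minimizing $Q_m(y,x)$ subject to (9) and $m(y,x)\le u$. By (3), the variance does not increase.

If $n$ MECs have positive probability, this vertex has at most $n+2$ positive coordinates. So it has at most three in each MEC. For each of them, compute $f_k$ with $\mathit{mp}[f_k]=x_k$ and $q_t[f_k]\le\ell_k$, and make it ergodic by Lemma 2(2). By Lemma 1(2), a rational 4-memory strategy realizes the resulting plan. It satisfies
$$M\le u,\qquad V_g\le(1+\eta)v_g,\qquad V_l\le(1+\eta)(1+4\eta)v_l\le(1+9\eta)v_l,$$
and $V_h=V_g+V_l$.

*The hybrid bound.* Run this procedure with $(v_g,v_l)$ replaced by each of the pairs
$$\big(\min\{v_g,i\eta v_h\},\ \min\{v_l,j\eta v_h\}\big),$$
where $i,j\ge0$ are integers with $i+j\le1/\eta+2$. A plan meeting all four bounds has $V_g+V_l\le v_h$. Rounding both terms up shows that it meets one of these pairs. So we report failure only if every call fails. A successful call returns a strategy that meets the required bounds on $M$, $V_g$ and $V_l$, and has
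$$V_h\le(1+9\eta)(1+2\eta)v_h\le(1+\varepsilon)v_h.\qquad∎$$

## VII. Conclusion

Global, local and hybrid variance admit fully polynomial schemes with relative error, separately and together, with no loss in the expected mean-payoff. For global and hybrid variance, taken separately, the output can be exactly Pareto optimal. For local variance, two memory elements are necessary and sufficient.

Our running times are polynomial in $1/\varepsilon$, not in $\log(1/\varepsilon)$, and we make no claim about the exact strategy existence problem. For local variance we obtain exact Pareto optimality only in the weighted form of Theorem 2(3), and not together with a prescribed bound $u$. We also do not know whether the four memory elements in Theorem 4 are needed.
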